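\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\Cyc}{\operatorname{Cyc}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dt}{d_{\rm tree}}
\newcommand{\Hub}{V_{\rm hub}}

\begin{document}
\title[Speeds of the lossy AEP]{A Gap in the Speeds of the Lossy Asymptotic Equipartition Property for Networked Data Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\bf Abstract.}
We study the probability that a sparse coloured random graph, with prescribed positive colour and pair measures, lies within distortion $d$ of a source graph whose local statistics converge. The distortion is any bounded function of neighbourhoods of a fixed radius $r$. Except possibly at one level $d$, minus the logarithm of this probability is either $O(n)$ or at least of order $n\log_{(r)}n$, where $\log_{(r)}$ is the $r$-fold iterated logarithm. The bound is sharp, including its constant, and every regular order of growth between $n\log_{(r)}n$ and $n\log n$ occurs. When each colour class has internal mean degree at least two, we prove a lossy asymptotic equipartition property, with explicit rates at each of the speeds $n\log n,\dots,n\log_{(r)}n$, for distortions based on the distance to a triangle.
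\end{quote}

\section{Introduction}

Let $x$ be a coloured graph on $n$ vertices. It is to be reproduced within distortion $d$ by a word from a codebook of independent sparse coloured random graphs with law $Q_n$. The number of words needed is about $1/Q_n(B(x,d))$, where $B(x,d)$ is the distortion ball around $x$. A lossy asymptotic equipartition property (AEP) says that $-\log Q_n(B(x,d))$, divided by the \emph{speed} $n$, converges; see Dembo and Kontoyiannis \cite{DK}. Doku-Amponsah \cite{DA} gives such a statement for bounded distortions that compare the colour of each vertex and its number of neighbours of each colour. We call these \emph{star distortions}. They cannot detect a cycle. We ask how far the speed $n$ survives when the distortion may inspect the whole neighbourhood of radius $r$.

We show that $-\log Q_n(B(x,d))=O(n)$ above a threshold $\dt$. Below the threshold it is at least
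\[
\big(c_r(\dt-d)-o(1)\big)\,n\log_{(r)}n ,
\]
where the distortion takes values in $[0,1]$, $c_1=1/3$, and $c_r=1$ for $r\ge2$. Neither the speed nor the constant can be improved. Among regular speeds up to $n\log n$ this is the only gap: each one from $n\log_{(r)}n$ onwards belongs to some distortion of radius $r$.

The proofs need large deviation estimates beyond speed $n$. At speed $n$, large deviation principles for neighbourhood measures go back to Doku-Amponsah and M\"orters \cite{DM} and Bordenave and Caputo \cite{BC}; see \cite{BOPR,RY,CRY} for marked graphs and block models. The rate function of \cite{BC} is infinite off trees, so it shows only that cycles near a positive fraction of the vertices are superexponentially unlikely. The closest quantitative result is due to Chakraborty, van der Hofstad and den Hollander \cite[Theorem 1.8]{CHH}: in $G(n,\lambda/n)$, at least $\alpha n$ vertices lie on triangles with probability $\exp(-\frac\alpha3n\log n+O(n))$. We obtain the corresponding exponent for every connected rooted graph that contains a cycle and whose root is on no triangle, provided the model has enough edges. For cycles of length $L\ge4$ the speed is $n\log_{(\lfloor L/2\rfloor)}n$.

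In \cite[Section 1.6]{CHH} the speed $n\log n$ is predicted for local limits that are not trees. Our smaller speeds do not contradict this, because they come from graphs with growing degrees and no local limit. These graphs are built from trees whose branching numbers are successive logarithms. Such trees already govern the maximum degree of powers of $G(n,\lambda/n)$; see Garapaty, Lokshtanov, Maji and Pothen \cite{GLMP} and Frieze and Raut \cite{FR}.

Section 2 states the main results and applies them to a clustered metabolic network. Section 3 states the large deviation results and proves the counting lemmas behind them. Section 4 proves the theorems.

\section{Generalized AEP for Distortions of Finite Radius}

\subsection{Main Results}

Let $\X$ be a finite set of colours, $\sigma$ a probability vector on $\X$, and $\pi$ a symmetric matrix on $\X\times\X$. We assume that all entries of $\sigma$ and $\pi$ are positive. Let $(\sigma_n,\pi_n)\to(\sigma,\pi)$ be such that $n\sigma_n(a)$ and
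\[
m_n(a,b)=n\pi_n(a,b)/(1+\mathbf 1\{a=b\})
\]
are integers. Let $\G_n$ be the set of coloured simple graphs on $V=\{1,\dots,n\}$ with $n\sigma_n(a)$ vertices of colour $a$ and $m_n(a,b)$ edges between colours $a$ and $b$. As in \cite{DA}, the codeword $Y$ has the uniform law $Q_n$ on $\G_n$. With one colour this is the Erd\H os--R\'enyi graph with a given number of edges. For $q\ge1$ put
\[
\alpha_q=\sum_{a\in\X}\min\Big\{\sigma(a),\frac{\pi(a,a)}{2q}\Big\}\in(0,1].
\]
Thus $\alpha_q=1$ when every colour class has internal mean degree at least $2q$. We write $\ell_0=n$ and $\ell_j=\log\ell_{j-1}=\log_{(j)}n$, and we keep the notation $c_1=1/3$ and $c_j=1$ for $j\ge2$.

Fix $r\ge1$. The \emph{$r$-ball} $\B_y(v)$ is the isomorphism class of the coloured subgraph of $y$ induced by the vertices within distance $r$ of $v$, rooted at $v$. Let $\U$ be the countable set of all $r$-balls. A \emph{distortion of radius $r$} is any function $\rho:\U\times\U\to[0,1]$.

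The source is a sequence of coloured graphs $x_n$ on $V$. We assume only that
\[
\mu_n=\frac1n\sum_{v\in V}\delta_{\B_{x_n}(v)}
\]
converges pointwise, hence in total variation, to a probability measure $\mu$ on $\U$. Almost every realisation of a sparse coloured random graph source has this property, with $\mu$ given by a multitype Poisson Galton--Watson tree. Define
\begin{gather*}
\rho^{(n)}(x,y)=\frac1n\sum_{v\in V}\rho\big(\B_x(v),\B_y(v)\big),\qquad
B(x,d)=\{y\in\G_n:\rho^{(n)}(x,y)\le d\},\\
\Lambda_n(d)=-\log Q_n\big(B(x_n,d)\big).
\end{gather*}
Let $\hat\rho(\beta,\gamma)=\rho(\beta,\gamma)$ if $\gamma$ is a tree, and $\hat\rho(\beta,\gamma)=1$ otherwise.

\begin{theorem}\label{gap}
For every distortion $\rho$ of radius $r$ the limits
\[
d_{\min}=\lim_{n\to\infty}\min_{y\in\G_n}\rho^{(n)}(x_n,y),\qquad
\dt=\lim_{n\to\infty}\min_{y\in\G_n}\hat\rho^{(n)}(x_n,y)
\]
exist, and the following hold.
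\begin{itemize}
\item[(i)] If $d>\dt$ then $\Lambda_n(d)=O(n)$. If $d>d_{\min}$ then $\Lambda_n(d)=O(n\log n)$.
\item[(ii)] If $d<\dt$ then
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac{\Lambda_n(d)}{n\log_{(r)}n}\ge c_r(\dt-d).
\end{equation}
\item[(iii)] If $\rho(\beta,\gamma)=\mathbf 1\{\gamma\text{ is a tree}\}$ and $1-\alpha_1<d<1$, then $\dt=1$ and the ratio in \eqref{lower} converges to the right-hand side.
\item[(iv)] If $\rho$ is a star distortion then $d_{\min}=\dt$.
\end{itemize}
\end{theorem}

For $d<d_{\min}$ the ball is eventually empty, so (ii) matters in the window $(d_{\min},\dt)$. By (iv), the window is empty in the setting of \cite{DA}. It is also empty if the source has law $Q_n$ and $\rho$ vanishes on the diagonal. We do not treat the level $d=\dt$, and we do not compute the rate at speed $n$.

Call a positive sequence $s_n\to\infty$ \emph{regular} if, from some index on, $s_n$ is non-decreasing and $s_n/\log n$ is non-increasing. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded away from $0$ and $\infty$.

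\begin{theorem}\label{speeds}
Let $r\ge1$ and let $(s_n)$ be regular. The following are equivalent.
\begin{itemize}
\item[(a)] For some distortion of radius $r$, $\Lambda_n(d)\asymp ns_n$ for every $d$ in a non-empty open interval.
\item[(b)] $\liminf_{n\to\infty}s_n/\log_{(r)}n>0$.
\end{itemize}
Under {\rm(b)} the distortion can be chosen $\{0,1\}$-valued and dependent on the codeword only, and the interval can be taken to be $(1-\alpha_1,1)$.
\end{theorem}

For a natural family of distortions we obtain exact limits. Let $h_y(v)\in\{0,\dots,r\}$ be the distance from $v$ to the nearest vertex on a triangle, truncated at $r$. It is a function $h(\B_y(v))$ of the $r$-ball. Given $f:\U\times\{0,\dots,r\}\to[0,1]$, put
\[
d_j=\sum_{\beta\in\U}\mu(\beta)\min_{j\le i\le r}f(\beta,i),\qquad
R_j(d)=\inf\big\{\mathbb P(\mathbf h=j):\ \mathbb Ef(\mathbf B,\mathbf h)\le d\big\}.
\]
The infimum is over random pairs $(\mathbf B,\mathbf h)$ in which $\mathbf B$ has law $\mu$ and $\mathbf h\in\{j,\dots,r\}$.

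\begin{theorem}\label{cascade}
Suppose that $\pi(a,a)\ge2\sigma(a)$ for all $a$, and let $\rho(\beta,\gamma)=f(\beta,h(\gamma))$. For $0\le j<r$ and $d_j<d<d_{j+1}$,
\[
\lim_{n\to\infty}-\frac{1}{n\log_{(j+1)}n}\log Q_n\big(B(x_n,d)\big)=c_{j+1}R_j(d)>0 .
\]
\end{theorem}

\subsection{Application}

Represent a metabolic network by joining two compounds when they take part in a common reaction. Suppose that every compound occurs in a reaction with at least three compounds, so that every vertex of $x_n$ is on a triangle. Take $r=3$ and $\rho(\beta,\gamma)=|h(\beta)-h(\gamma)|/3$, and write $D=3d$. Under the hypotheses of Theorem~\ref{cascade} we have $d_j=j/3$ and $R_j(d)=j+1-D$. Hence
\[
\Lambda_n(d)\sim
\begin{cases}
\frac13(1-D)\,n\log n,&0<D<1,\\
(2-D)\,n\log\log n,&1<D<2,\\
(3-D)\,n\log\log\log n,&2<D<3.
\end{cases}
\]
This cost comes from the random codebook. For every $d>d_{\min}$, the proof of Theorem~\ref{gap} gives a subset of $\G_n$ of size $e^{O(n)}$ that comes within $d$ of every graph whose ball statistics are close enough to $\mu$.

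\section{Large Deviations for Cycles in Coloured Random Graphs}

Let $\Cyc_r(y)$ be the number of vertices whose $r$-ball in $y$ contains a cycle.

\begin{theorem}\label{cyc}
For every $r\ge1$ and $\alpha>0$,
\[
\liminf_{n\to\infty}-\frac1{n\ell_r}\log Q_n\{\Cyc_r(Y)\ge\alpha n\}\ge c_r\alpha .
\]
If $\alpha<\alpha_1$, the limit exists and equals $c_r\alpha$.
\end{theorem}

The same method handles a prescribed subgraph. Let $(H,o)$ be a finite connected rooted graph which contains a cycle and whose root is on no triangle. The \emph{depth} of a vertex is its distance from $o$. Let $H_i$ be the subgraph induced by the vertices of depth at most $i$, and let $k\ge2$ be least such that $H_k$ contains a cycle. Define
\[
\kappa=\min_U\#\{\text{neighbours of $o$ at distance $k-1$ from $U$}\},
\]
where $U$ ranges over the sets of vertices of depth $k$ for which $H_k-U$ is a tree. Let $N_{H,o}(y)$ be the number of vertices of $y$ that are the root of a copy of $(H,o)$, not necessarily induced.

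\begin{theorem}\label{pattern}
For $(H,o)$ as above and $0<\alpha<\alpha_{\deg o}$,
\[
\lim_{n\to\infty}-\frac1{n\ell_k}\log Q_n\{N_{H,o}(Y)\ge\alpha n\}=\kappa\alpha .
\]
\end{theorem}

For a cycle of length $L\ge4$ we have $k=\lfloor L/2\rfloor$, with $\kappa=2$ if $L$ is even and $\kappa=1$ if $L$ is odd.

From now on $n$ is large. Let $m_n$ be the total number of edges of $Y$, and fix an integer $K$ with $m_n\le Kn$. The \emph{weight} of a family $\F$ of graphs is $w(\F)=\sum_{G\in\F}n^{-e(G)}$. The bounds $(N/j)^j\le\binom Nj\le(eN/j)^j$ give $|\G_n|=e^{O(n)}n^{m_n}$. So for every family $\F$ of uncoloured graphs on $V$,
\begin{equation}\label{weight}
Q_n\{Y\in\F\}\le e^{O(n)}w(\F).
\end{equation}
The family of all graphs on $V$ has weight $(1+1/n)^{\binom n2}\le e^{n/2}$. We shall often use the inequality $u^j/j!\le e^u$.

Call a vertex a \emph{hub} if its degree exceeds $n^{1/(4r)}$, and let $\Hub$ be the set of hubs of $Y$. Let $Z$ be the set of vertices on cycles of length at most $2r+1$ in $Y-\Hub$. Let $\tau(u)$ be the size of a largest matching in the subgraph induced by the neighbours of $u$. Part (d) of the next lemma is the analogue of the upper bound in \cite[Theorem 1.8]{CHH}, which also rests on a greedy decomposition.

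\begin{lemma}\label{count}
There is a constant $C$ such that, for all $z\ge0$ and $0<\delta\le1$,
\begin{itemize}
\item[(a)] $Q_n\{\text{some set of at most $\delta n$ vertices meets at least $z$ edges}\}\le e^{Cn}\delta^z$;
\item[(b)] $Q_n\{|Z|\ge z\}\le e^{Cn}n^{-z/(8r+2)}$;
\item[(c)] $Q_n\{\sum_u\tau(u)\ge z\}\le e^{Cn}n^{-z/8}$;
\item[(d)] $Q_n\{\text{at least $z$ vertices lie on triangles}\}\le e^{Cn}n^{-z/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{weight} it suffices to bound the weight of the graphs with $m_n$ edges in each event.

(a) Fix $S$ with $|S|\le\delta n$, and let $e_S(G)$ count the edges meeting $S$. Then
\[
\sum_Gn^{-e(G)}\delta^{-e_S(G)}\le e^{n/2}\Big(1+\frac1{\delta n}\Big)^{\delta n^2}\le e^{3n/2}.
\]
So the graphs with $e_S\ge z$ have weight at most $e^{3n/2}\delta^z$. Now sum over $S$.

(b) At least $|Z|$ edges lie on cycles of length at most $2r+1$ in $Y-\Hub$. Choose one such cycle for each of these edges. Say that two edges conflict if one lies on the cycle chosen for the other. The conflict graph has average degree at most $4r$, so by Tur\'an's theorem there are $q=\lceil z/(4r+1)\rceil$ edges without conflicts.

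Delete these edges to obtain $G'$. The ends of each deleted edge are within distance $2r$ in $G'-\Hub$. This graph has maximum degree at most $n^{1/(4r)}$, so it has at most $n^{3/2}$ such pairs. Summing over the set $\Hub$, the graph $G'$ and the deleted edges bounds the weight by
\[
2^ne^{n/2}\,\frac{n^{3q/2}}{q!}\,n^{-q}\le 2^ne^{3n/2}n^{-q/2}.
\]

(c) Fix a largest matching in each neighbourhood. This gives at least $z$ pairs $(u,vv')$, where $vv'$ belongs to the matching of $u$. Averaging over subsets $A\subset V$, we find one for which $q=\lceil z/8\rceil$ of the pairs have $u\in A$ and $v,v'\notin A$. The $2q$ edges $uv,uv'$ of these pairs are distinct, and none of them is one of the selected edges $vv'$.

Delete these $2q$ edges. The graph is determined by the remaining graph $G'$ and a set of $q$ pairs, each consisting of a vertex and an edge of $G'$. Restoring the edges therefore multiplies the weight by at most
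\begin{equation}\label{restore}
\binom{Kn^2}{q}n^{-2q}\le\frac{K^q}{q!}\le e^{Kn}n^{-q}.
\end{equation}

(d) Take a maximal family of vertex-disjoint triangles, say $p$ of them, covering a set $A$. Take a maximal family of vertex-disjoint edges outside $A$ that each form a triangle with a vertex of $A$, say $p'$ of them, covering $A'$. This gives $p+p'$ edge-disjoint triangles inside $A\cup A'$. Suppose that $q$ vertices outside $A\cup A'$ lie on triangles. By maximality, each of them forms a triangle with an edge inside $A\cup A'$.

Delete the corresponding $2q$ edges, and then the edges of the $p+p'$ triangles. Restoring the triangles multiplies the weight by at most $\binom{n^3}{p+p'}n^{-3(p+p')}\le e^nn^{-p-p'}$. Restoring the other edges multiplies it by at most \eqref{restore}. Since $3p+2p'+q\ge z$, we have $p+p'+q\ge z/3$. Now sum over $(p,p',q)$.
\end{proof}

Let $N_j(A)$ be the set of vertices within distance $j$ of $A$ in $Y$. For $r\ge2$ put
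\[
S=N_1(\Hub)\cup Z,\qquad T=N_{r-2}(S).
\]
The iterated logarithm enters through the next lemma. Each step away from $S$ replaces one logarithm by the next.

\begin{lemma}\label{core}
Fix $r\ge2$, $\alpha>0$ and an integer $\kappa\ge1$. The probability that at least $\alpha n$ vertices either belong to $T$ or have at least $\kappa$ neighbours in $T$ is at most $\exp(-(\kappa\alpha-o(1))n\ell_r)$.
\end{lemma}

\begin{proof}
For $1\le j\le r-1$ put $\delta_j=\ell_r^2/\ell_j$. Then $\delta_j\to0$ and $\log(1/\delta_j)\sim\ell_{j+1}$. Call an event negligible if its probability is at most $\exp(-cn\ell_r^2)$ for some $c>0$.

We have $|\Hub|\le2Kn^{1-1/(4r)}\le\delta_1n/3$. So if $|S|>\delta_1n$, then $\Hub$ meets at least $\delta_1n/3$ edges or $|Z|\ge\delta_1n/3$. Both events are negligible by Lemma~\ref{count}(a),(b), because $\delta_1\log n=\ell_r^2$.

Let $1\le j\le r-2$. If $|N_{j-1}(S)|\le\delta_jn$ and $|N_j(S)|>\delta_{j+1}n$, then $N_{j-1}(S)$ meets at least $\delta_{j+1}n/2$ edges. This is negligible by Lemma~\ref{count}(a), because $\delta_{j+1}\log(1/\delta_j)\sim\ell_r^2$.

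Outside a negligible event we thus have $|T|\le\delta_{r-1}n$. The event in the statement then forces $T$ to meet at least $\kappa(\alpha-\delta_{r-1})n$ edges. Lemma~\ref{count}(a) with $\delta=\delta_{r-1}$ completes the proof.
\end{proof}

We turn to lower bounds on probabilities.

\begin{lemma}\label{fill}
Fix $\eta>0$. Let $\F$ be a family of coloured graphs on a set $W\subset V$. Suppose that, for all $a$ and $b$, each member has at most $n\sigma_n(a)-\eta n$ vertices of colour $a$ and at most $m_n(a,b)$ edges between colours $a$ and $b$. Then
\[
Q_n\{Y[W]\in\F\text{ and no edge leaves }W\}\ge e^{-O(n)}w(\F).
\]
\end{lemma}

\begin{proof}
Given $F\in\F$, colour $V\setminus W$ so that the colour counts are correct. For each pair of colours, $V\setminus W$ contains at least $\eta^2n^2/4$ possible edges. So $j\le Kn$ missing edges of that kind can be placed there in at least $(\eta^2n/(4K))^j$ ways. Hence $F$ has at least $e^{-O(n)}n^{m_n-e(F)}$ completions. Divide by $|\G_n|$.
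\end{proof}

We shall use Lemma~\ref{fill} through the following \emph{splitting by colour}. Fix $q\ge1$, $\alpha<\alpha_q$ and an integer $p$. Let $W_1,\dots,W_p\subset V$ be disjoint, of total size at most $\alpha n$. Partition each $W_i$ into sets $W_{i,a}$, $a\in\X$, with
\[
|W_{i,a}|=\frac{|W_i|}{\alpha_q}\min\Big\{\sigma(a),\frac{\pi(a,a)}{2q}\Big\}+O(1),
\]
and give $W_{i,a}$ the colour $a$. Let $\F_{i,a}$ be a family of graphs on $W_{i,a}$ with at most $q|W_{i,a}|+o(n)$ edges. Since $\alpha/\alpha_q<1$, Lemma~\ref{fill} applies to their disjoint unions and gives
\begin{equation}\label{split}
Q_n\{Y[W_{i,a}]\in\F_{i,a}\text{ and no edge leaves }W_{i,a},\text{ for all }i,a\}\ge e^{-O(n)}\prod_{i,a}w(\F_{i,a}).
\end{equation}

For a connected graph $F$ with $v(F)$ vertices define
\[
J_n(F)=\frac{(e(F)-v(F)+1)\log n+\log|\Aut F|}{v(F)} .
\]

\begin{lemma}\label{plant}
Fix $p$ and $\alpha<\alpha_1$. Let $W_1,\dots,W_p\subset V$ be disjoint, of total size at most $\alpha n$. Let $G_1,\dots,G_p$ be connected graphs, depending on $n$, with $v(G_i)=o(n)$ and $e(G_i)\le(1+o(1))v(G_i)$. With probability at least
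\[
\exp\Big(-\sum_i|W_i|J_n(G_i)-O(n)\Big),
\]
all but $o(n)$ vertices of each $W_i$ lie in components of $Y$ that are contained in $W_i$ and isomorphic to $G_i$.
\end{lemma}

\begin{proof}
Consider the disjoint unions of $M$ copies of a connected graph $F$ on a given set of $N=Mv(F)\le n$ vertices. Using $N!\ge e^{-n}n^N$ and $M!\le n^M$, their weight is
\[
\frac{N!}{M!\,|\Aut F|^M}\,n^{-Me(F)}\ge e^{-n-NJ_n(F)}.
\]
Apply \eqref{split} with $q=1$. Put as many copies of $G_i$ as possible in $W_{i,a}$, and leave the other vertices of $W_{i,a}$ isolated.
\end{proof}

We shall plant the following graphs. For positive integers $t,D_1,\dots,D_j$ with $j\ge1$, take the rooted tree of height $j$ in which each vertex of depth $i-1$ has $D_i$ children. Attach $t$ triangles at the root, using $2t$ new vertices, and call the result $F(t;D_1,\dots,D_j)$. It has $e(F)-v(F)+1=t$.

Put $P_i=D_1\cdots D_i$. Every automorphism fixes the root, so $|\Aut F|\le(2t)!\prod_iD_i^{P_i}$. For $2t\le n$ this gives
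\begin{equation}\label{gadget}
J_n\big(F(t;D_1,\dots,D_j)\big)\le\frac{3t\log n}{P_j}+\log D_j+\sum_{i<j}\frac{\log D_i}{D_{i+1}\cdots D_j}.
\end{equation}
Let $F_0$ be a triangle, and let $F_j=F(1;\lceil\ell_1\rceil,\dots,\lceil\ell_j\rceil)$ for $j\ge1$. A fraction $1-o(1)$ of the vertices of $F_j$ are at distance exactly $j$ from its triangle, and
\begin{equation}\label{Fj}
J_n(F_j)\le c_{j+1}\ell_{j+1}+O(1).
\end{equation}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{cyc}}

The $1$-ball of a vertex contains a cycle exactly when the vertex is on a triangle. So for $r=1$ the first assertion is Lemma~\ref{count}(d).

Let $r\ge2$, and suppose that the $r$-ball of $v$ contains a cycle. If the ball contains a hub, then $v\in N_r(\Hub)\subset N_1(T)$. Otherwise, take a breadth-first tree of the ball and an edge of the ball outside this tree. They determine a cycle of length at most $2r+1$ which avoids the hubs and has a vertex within distance $r-1$ of $v$. Then $v\in N_{r-1}(Z)\subset N_1(T)$. Lemma~\ref{core} with $\kappa=1$ gives the first assertion.

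For the second, let $\alpha<\alpha'<\alpha_1$. Plant $F_{r-1}$ on a set of $\lfloor\alpha'n\rfloor$ vertices by Lemma~\ref{plant}. All but $o(n)$ of them have a triangle in their $r$-ball. Use \eqref{Fj} and let $\alpha'\downarrow\alpha$. \qed

\subsection{Proof of Theorem~\ref{pattern}}

\emph{Upper bound on the probability.} Define $\Hub$, $Z$, $S$ and $T$ with $r=k$. By Lemma~\ref{core}, it suffices to show that the root of a copy of $H$ either lies in $T$ or has at least $\kappa$ neighbours in $T$.

Identify $H$ with the copy and suppose that $o\notin T$. Depths are measured in $H$, and a \emph{parent} of a vertex is a neighbour in $H$ of smaller depth. Since $N_{k-1}(\Hub)\subset T$, no vertex of depth less than $k$ is a hub. Let $U$ be the set of vertices of depth $k$ all of whose parents lie in $S$. Every hub of depth $k$ is in $U$, so $H_k-U$ contains no hub.

Suppose that a vertex $u$ of depth $k$ in $H_k-U$ has at least two neighbours in $H_k-U$. Any parent of $u$ is then joined to another of these neighbours by a path of length at most $2k-1$ that runs through $H_{k-1}$ and avoids $u$. So the parent lies on a cycle of length at most $2k+1$ without hubs, and belongs to $Z$. This holds for every parent, so $u\in U$, a contradiction.

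Thus $H_k-U$ is the tree $H_{k-1}$ with some leaves added. By the definition of $\kappa$, at least $\kappa$ neighbours of $o$ are at distance $k-1$ from $U$. Each is at distance $k-2$ from a parent of a vertex of $U$, and therefore lies in $T$.

\emph{Lower bound on the probability.} Let $U$ attain the minimum in the definition of $\kappa$, and let $\Gamma$ be the corresponding set of $\kappa$ neighbours of $o$. Let $U^+$ consist of $U$ and all vertices of depth greater than $k$. Then $H'=H-U^+$ is a tree containing $H_{k-1}$. Put $\lambda(u)=0$ for $u\in U^+$. For $u\in H'$ of depth $i\ge1$ put
\[
\lambda(u)=
\begin{cases}
\max\{1,k-i\},&\text{if the path in $H'$ from $o$ to $u$ meets $\Gamma$},\\
k+1-i,&\text{otherwise}.
\end{cases}
\]
A vertex of $H'$ adjacent to $U^+$ either has depth $k$, or has depth $k-1$ and is adjacent to $U$. In the second case its path from $o$ meets $\Gamma$. In both cases $\lambda=1$.

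Orient the edges of $H'$ away from $o$, the edges between $H'$ and $U^+$ towards $U^+$, and the edges inside $U^+$ arbitrarily. Every oriented edge $uu'$ with $u\ne o$ then satisfies $\lambda(u')+1\ge\lambda(u)$.

Let $W$ be a set of $\Theta(n)$ vertices. Partition it into sets $A_u$, $u\in H$, with $|A_u|=\lceil n/\ell_{\lambda(u)}\rceil$ for $u\ne o$. So $|A_o|=|W|-o(n)$, and $A_u$ is a single vertex for $u\in U^+$. For each oriented edge $uu'$, let every vertex of $A_u$ choose one neighbour in $A_{u'}$. Different choices give different graphs, each with at most $|W|\deg o+o(n)$ edges. Following the choices along $H'$ shows that every vertex of $A_o$ is the root of a copy of $H$.

The weight $w$ of this family satisfies
\[
-\log w=\sum_{uu'}|A_u|\log\frac n{|A_{u'}|}\le\sum_{uu'}|A_u|\,\ell_{\lambda(u')+1}.
\]
Each term with $u\ne o$ is at most $2n$. The terms with $u=o$ add up to at most $|W|(\kappa\ell_k+\ell_{k+1}\deg o)$. Now fix $\alpha<\alpha'<\alpha_{\deg o}$ and split a set of $\lfloor\alpha'n\rfloor$ vertices by colour, with $q=\deg o$. Use the above family on each part, apply \eqref{split}, and let $\alpha'\downarrow\alpha$. \qed

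\subsection{Proof of Theorem~\ref{gap}}

We enlarge one good codeword by taking its lifts, as in \cite{AL}. Let $\underline d=\liminf_n\min_y\rho^{(n)}(x_n,y)$ and $d>\underline d$. Choose $\eps\in(0,1)$ with $\underline d+4\eps<d$. Choose $n_0$ and $y_0\in\G_{n_0}$ such that
\[
\rho^{(n_0)}(x_{n_0},y_0)\le\underline d+\eps,\qquad\|\mu_{n_0}-\mu\|_{TV}\le\eps/2,
\]
and such that $(1-\eps)\sigma_{n_0}<\sigma$ and $(1-\eps)\pi_{n_0}<\pi$ entrywise. Let $n$ be large, so that $\|\mu_n-\mu\|_{TV}\le\eps/2$, and put $M=\lfloor(1-\eps)n/n_0\rfloor$.

There are disjoint sets $W_1,\dots,W_{n_0}\subset V$ of size $M$ such that $\B_{x_n}(v)=\B_{x_{n_0}}(u)$ for $v\in W_u$, with at most $\eps n$ exceptions in total. Indeed, at most $n\mu_{n_0}(\beta)$ vertices with ball $\beta$ are required and $n\mu_n(\beta)$ are available. The total shortfall is at most $\eps n$, and we fill it with unused vertices. At most $2\eps n$ vertices lie outside $W=\bigcup_uW_u$.

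A \emph{lift} of $y_0$ gives $W_u$ the colour of $u$ and places a perfect matching between $W_u$ and $W_{u'}$ for each edge $uu'$ of $y_0$. The lifts satisfy the hypotheses of Lemma~\ref{fill} for some $\eta>0$. Their weight is $(M!/n^M)^{e(y_0)}\ge e^{-O(n)}$. Suppose that $y\in\G_n$ is the disjoint union of a lift and a graph on $V\setminus W$, and that
\begin{equation}\label{mono}
\rho(\beta,\B_y(v))\le\rho(\beta,\B_{y_0}(u))\qquad\text{for all $\beta$, all $u$ and all $v\in W_u$}.
\end{equation}
Then $\rho^{(n)}(x_n,y)\le\underline d+4\eps<d$.

The lift consisting of $M$ disjoint copies of $y_0$ always satisfies \eqref{mono}. So $B(x_n,d)$ is non-empty for all large $n$. This proves that the limit $d_{\min}$ exists and that $\Lambda_n(d)\le\log|\G_n|=O(n\log n)$ for $d>d_{\min}$. The same argument for $\hat\rho$ shows that $\dt$ exists. Taking one such codeword for each of the at most $(n_0+1)^n$ choices of the sets $W_u$ gives the codebook mentioned in Section~2.2.

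If \eqref{mono} holds for every lift, then Lemma~\ref{fill} gives $\Lambda_n(d)=O(n)$. This is the case for $\hat\rho$. Indeed, if the $r$-ball of $u$ is a tree, its preimage in a lift is a disjoint union of copies of that tree, so $\B_y(v)=\B_{y_0}(u)$. If it is not a tree, the right-hand side of \eqref{mono} is $1$. Since $\rho\le\hat\rho$, part (i) follows.

For (ii), note that $\hat\rho^{(n)}(x_n,y)\le\rho^{(n)}(x_n,y)+\Cyc_r(y)/n$. Hence every $y\in B(x_n,d)$ has $\Cyc_r(y)\ge(\dt-d-o(1))n$, and Theorem~\ref{cyc} gives \eqref{lower}.

In (iii) we have $\hat\rho\equiv1$ and $B(x_n,d)=\{\Cyc_r\ge(1-d)n\}$. The second assertion of Theorem~\ref{cyc} applies.

Finally, a lift preserves the colour of each vertex and its number of neighbours of each colour. So a star distortion satisfies \eqref{mono} for every lift, and $\Lambda_n(d)=O(n)$ for all $d>d_{\min}$. Together with (ii) and $d_{\min}\le\dt$, this proves (iv). \qed

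\subsection{Proof of Theorem~\ref{speeds}}

Assume (a), and pick $d\ne\dt$ in the interval. Since $s_n\to\infty$, Theorem~\ref{gap}(i) forces $d<\dt$. Then \eqref{lower} gives (b).

Assume (b), and put $b_n=s_n/\log n$. If $b_n\not\to0$ then $s_n\asymp\log n$. In that case take for $\rho(\beta,\gamma)$ the indicator that the root of $\gamma$ is on no triangle, and use Theorem~\ref{cyc} with radius $1$.

We may therefore suppose that $b_n\to0$, and so $r\ge2$. After multiplying $s_n$ by a constant, there is $n_1$ such that $s_n\ge\ell_r\ge1$ and both monotonicity conditions hold for $n\ge n_1$. Put $k=r-1$.

\emph{The distortion.} Let $\Delta(v)$ be the largest degree of a neighbour of $v$. Let
\[
\theta(v)=\max\frac{\tau(u_0)}{\deg u_0\cdots\deg u_{j-1}},
\]
where the maximum is over walks $u_0,\dots,u_j=v$ with $1\le j\le k$. Both quantities are zero if $v$ is isolated, and both are functions of the $r$-ball of $v$. For fixed $u_0$ and $j$, the reciprocals of the denominators are the path probabilities of simple random walk, so they sum to at most one. Hence
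\begin{equation}\label{transport}
\sum_v\theta(v)\le k\sum_u\tau(u).
\end{equation}
Call $v$ \emph{good} if there is an integer $N\ge n_1$ with
\[
\Delta(v)\ge e^{s_N}\qquad\text{and}\qquad\theta(v)\ge3^{-r}b_N .
\]
Let $\rho(\beta,\gamma)=0$ if the root of $\gamma$ is good, and $\rho(\beta,\gamma)=1$ otherwise. This distortion does not depend on $n$. Fix $d\in(1-\alpha_1,1)$ and put $\alpha=1-d$. Then $B(x_n,d)$ consists of the graphs with at least $\alpha n$ good vertices.

\emph{Lower bound on $\Lambda_n(d)$.} A good vertex has $\Delta(v)\ge e^{s_n}$ if $N\ge n$, and $\theta(v)\ge3^{-r}b_n$ if $N\le n$. So one of these two inequalities holds for at least $\alpha n/2$ vertices.

In the first case, the vertices of degree at least $e^{s_n}$ meet at least $\alpha n/4$ edges, and there are at most $2Ke^{-s_n}n$ of them. In the second case, \eqref{transport} gives $\sum_u\tau(u)\ge3^{-r}\alpha nb_n/(2k)$. By Lemma~\ref{count}(a),(c), both events have probability at most $\exp(O(n)-cns_n)$ for some $c>0$. As $s_n\to\infty$, this is the required bound.

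\emph{Upper bound on $\Lambda_n(d)$.} By Lemma~\ref{plant}, it suffices to find a connected graph $F$ with $v(F)=o(n)$, $e(F)\le(1+o(1))v(F)$ and $J_n(F)=O(s_n)$, in which a fraction $1-o(1)$ of the vertices are good. Write $b=b_n$ and $D=\lceil e^{s_n}\rceil=n^{o(1)}$.

Suppose first that $bD\ge1$. Take $F=F(t;D)$ with $t=\lceil bD\rceil\le2bD$. The root has degree between $D$ and $2D$. So every leaf has $\Delta\ge D$ and $\theta\ge b/2$, and is good with $N=n$. By \eqref{gadget}, $J_n(F)\le6b\log n+\log D=O(s_n)$. The other requirements hold because $t=o(D)$.

Suppose now that $bD<1$. Put $D_k=L_k=D$, and for $i=k-1,\dots,1$ put
\[
D_i=\min\Big\{\big\lceil e^{L_{i+1}}\big\rceil,\Big\lceil\frac1{bL_{i+1}}\Big\rceil\Big\},\qquad L_i=D_iL_{i+1}.
\]
We claim that $\min\{\ell_i,1/b\}\le L_i\le2/b$ for all $i$. This holds for $i=k$, since $\ell_k\le e^{s_n}\le D<1/b$. Assume it for $i+1$. If $L_{i+1}\ge1/b$, then $D_i=1$ and $L_i=L_{i+1}$. Otherwise $\ell_{i+1}\le L_{i+1}<1/b$, and then
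\[
\min\{e^{L_{i+1}},1/b\}\le L_i\le1/b+L_{i+1}.
\]
The claim follows in both cases. Since $1/b\le\log n$, it gives $1/b\le L_1\le2/b$.

Take $F=F(1;D_1,\dots,D_k)$. It has $L_1=O(\log n)$ leaves and at most $kL_1/D+2=o(L_1)$ other vertices. Every leaf has $\Delta\ge D$. The path from the root shows that it also has $\theta\ge3^{-k}/L_1\ge3^{-r}b$. So every leaf is good with $N=n$. Finally, \eqref{gadget} gives
\[
J_n(F)\le3b\log n+\log D+\sum_{i<k}\frac{L_{i+1}+1}{L_{i+1}}=O(s_n).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{cascade}}

The function $R_j$ is finite and convex on $[d_j,\infty)$, hence continuous on $(d_j,\infty)$. Every pair in its definition satisfies $\mathbb Ef(\mathbf B,\mathbf h)\ge d_{j+1}-\mathbb P(\mathbf h=j)$, so $R_j(d)\ge d_{j+1}-d>0$. Fix $\eps>0$ with $d_j<d-3\eps$ and $d+2\eps<d_{j+1}$.

\emph{Lower bound on $\Lambda_n(d)$.} Consider the event that more than $\eps n$ vertices have $h_Y(v)<j$. It is empty for $j=0$. For $j\ge1$ it implies $\Cyc_j(Y)\ge\eps n$, so by Theorem~\ref{cyc} its probability is at most $\exp(-cn\ell_j)$ for some $c>0$. This is negligible at speed $n\ell_{j+1}$.

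Let $y\in B(x_n,d)$ lie outside this event, and let $v$ be a uniform vertex. Put $\mathbf h=h_y(v)$ if $h_y(v)\ge j$, and $\mathbf h=r$ otherwise. For large $n$ we can couple $\B_{x_n}(v)$ with a variable $\mathbf B$ of law $\mu$ so that they differ with probability at most $\eps$. Then $\mathbb Ef(\mathbf B,\mathbf h)\le d+2\eps$. So at least $nR_j(d+2\eps)$ vertices have $h_y(v)=j$, and each of them has a triangle in its $(j+1)$-ball. Theorem~\ref{cyc} gives
\[
\liminf_{n\to\infty}\frac{\Lambda_n(d)}{n\ell_{j+1}}\ge c_{j+1}R_j(d+2\eps).
\]

\emph{Upper bound on $\Lambda_n(d)$.} Choose a pair with $\mathbb Ef(\mathbf B,\mathbf h)\le d-3\eps$ and $\mathbb P(\mathbf h=j)\le R_j(d-3\eps)+\eps$. Choose a finite set $\U'\subset\U$ with $\mu(\U')\ge1-\eps$. For large $n$ there are disjoint sets $W_j,\dots,W_r$ such that $W_i$ consists of
\[
\big\lfloor(1-\eps)n\,\mathbb P(\mathbf B=\beta,\ \mathbf h=i)\big\rfloor
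\]
vertices with source ball $\beta$, for each $\beta\in\U'$. Their total size lies between $(1-2\eps)n-O(1)$ and $(1-\eps)n$.

By hypothesis $\alpha_1=1$. Apply Lemma~\ref{plant} with $F_i$ on $W_i$ for $i<r$, and with the one-vertex graph on $W_r$. On the resulting event, all but $o(n)$ vertices of each $W_i$ have $h_Y(v)=i$. Hence $\rho^{(n)}(x_n,Y)\le d-\eps+o(1)\le d$. By \eqref{Fj},
\[
\limsup_{n\to\infty}\frac{\Lambda_n(d)}{n\ell_{j+1}}\le c_{j+1}\big(R_j(d-3\eps)+\eps\big).
\]
Letting $\eps\downarrow0$ in both bounds completes the proof. \qed

\end{document}
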